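# A Short Proof of the Characterisation of Misspecification Robustness in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) recovers a reward function from a policy by inverting a model of the demonstrator, and in practice that model is wrong. Skalse and Abate (2024a) characterise the modelling errors that keep the recovered reward within a given distance of the true one. We give a shorter proof of this characterisation. Its geometric part, originally two separate trigonometric arguments, reduces to completing one square. We also give short proofs of their theorems on perturbed policies and misspecified parameters. The only results we take from the reinforcement learning literature are the ordinary and soft Bellman equations. Where a printed statement needs correcting, we show by counterexample that the correction is necessary.

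## 1 Introduction

An IRL algorithm assumes that an agent with reward $R$ follows the policy $f(R)$. If the agent really follows $g(R)$, the algorithm will return a reward $R'$ with $f(R')=g(R)$. For which $g$ must $R'$ be close to $R$?

The main result of Skalse and Abate (2024a), henceforth SA, answers this question in three parts. Their Theorem 1 says that the tolerated models are those of the form $f\circ t$, where $t$ moves each reward a short distance. Their Proposition 3 describes all such $t$ for the STARC distance. Their Corollary 1 applies this to Boltzmann-rational and maximal causal entropy (MCE) agents.

Most of the work lies in Proposition 3. SA prove one direction with a six-step path through a right triangle, and the other with a tangent to a circle. In this paper, both directions follow from the identity

$$
\|u-\lambda v\|^2-(1-\kappa^2)=(\lambda-\kappa)^2+4\lambda(d^2-\epsilon^2),\tag{1}
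$$

where $u,v$ are unit vectors, $d=\frac12\|u-v\|$, and $\kappa=1-2\epsilon^2$. The right-hand side is non-positive for some $\lambda>0$ exactly when $d\le\epsilon$, provided that $\kappa>0$.

We prove all three parts, and then the other four theorems of SA. Theorems 1–5, Proposition 3 and Corollary 1 keep their original numbers. The corrections are explained in Appendix A, and the proofs are in Appendix B.

### 1.1 Related Work

The closest work is SA, to whom the framework and the theorems are due. Skalse and Abate (2023) prove precursors of Theorems 1, 4 and 5 for equivalence relations, and the idea of writing $g=f\circ t$ comes from there. Both papers are incorporated into a longer treatment (Skalse and Abate, 2024b). Our detailed comparison of proofs is with SA only. We recall that the longer treatment states Proposition 3 with the corrected radius and range used here. We have not confirmed this, and claim no priority for that correction.

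Potential shaping is due to Ng et al. (1999), and STARC metrics to Skalse et al. (2023). Treating shaping as a subspace to be projected out is also standard (Skalse et al., 2023; Karwowski et al., 2023; Schlaginhaufen and Kamgarpour, 2024). Proposition 1 below is known from Cao et al. (2021) and Skalse et al. (2022), and we include the standard argument for completeness.

### 1.2 Preliminaries

Fix finite sets of states $\mathcal S$ and actions $\mathcal A$, a transition function $\tau$, and a discount $\gamma\in(0,1)$. As in SA, every state is reachable from the initial distribution. Let $\Pi$ be the set of policies, and give the reward space $\mathcal R=\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$ its Euclidean norm. Write $P_a$ for the transition matrix of action $a$, and put
$$\bar R_a(s)=\mathbb E_{S'\sim\tau(s,a)}[R(s,a,S')].$$
Since $P_a$ is stochastic, $\gamma P_a-I$ is invertible.

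There are three *elementary operations* on rewards:

- *Potential shaping* adds a term $F(s,a,s')=\gamma\Phi(s')-\Phi(s)$. Adding a constant is a special case.
- *$S'$-redistribution* adds a term $N$ with $\bar N_a=0$ for all $a$.
- *Positive linear scaling* multiplies by some $\lambda>0$.

The Boltzmann-rational and MCE policies of $R$ are both given by the unique solution of

$$
Q_a=\bar R_a+\gamma P_aV,\qquad V(s)=M\big((Q_a(s))_{a\in\mathcal A}\big),\qquad \pi(a\mid s)\propto e^{\eta Q_a(s)}.\tag{2}
$$

In the first case $M=\max$ and $\eta=\beta>0$. In the second, $M(q)=\alpha\log\sum_a e^{q_a/\alpha}$ and $\eta=1/\alpha$, where $\alpha>0$ is the entropy weight (Haarnoja et al., 2017; Cao et al., 2021, Section 2.1).

## 2 Theoretical Framework

This section recalls the definitions of SA, in the form in which we will use them.

### 2.1 Defining Misspecification Robustness

Let $\hat{\mathcal R}\subseteq\mathcal R$ be any set of rewards, let $d^{\mathcal R}$ be a pseudometric on it, and let $\epsilon\ge0$. A *behavioural model* is a function $\hat{\mathcal R}\to\Pi$.

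**Definition 1.** A model $f$ is *$\epsilon$-robust to misspecification with* a model $g$ if, for all $R_1,R_2\in\hat{\mathcal R}$:

1. $f(R_1)=g(R_2)$ implies $d^{\mathcal R}(R_1,R_2)\le\epsilon$;
2. $f(R_1)=f(R_2)$ implies $d^{\mathcal R}(R_1,R_2)\le\epsilon$;
3. $\mathrm{Im}(g)\subseteq\mathrm{Im}(f)$;
4. $f\ne g$.

The first two conditions bound the error with and without misspecification, and the third ensures that the data can be fitted. We state the fourth as SA explain and use it.

### 2.2 Reward Function Metrics

Let $K$ be the subspace of all sums $F+N$ of a shaping term and a redistribution term. Equivalently,

$$
R\in K\iff\text{there is a }\Phi\text{ with }\bar R_a=(\gamma P_a-I)\Phi\text{ for all }a.\tag{3}
$$

**Definition 2.** Let $c(R)$ be the shortest element of $R+K$, that is, the orthogonal projection of $R$ onto $K^\perp$. Let $\sigma(R)=c(R)/\|c(R)\|$ for $R\notin K$, and $\sigma(R)=0$ for $R\in K$. The *STARC distance* is
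$$d_{\tau,\gamma}(R,R')=\tfrac12\|\sigma(R)-\sigma(R')\|.$$

We usually omit the subscripts. Write $R\equiv R'$ if $R'\in\lambda R+K$ for some $\lambda>0$. By linearity of $c$, this holds exactly when $d(R,R')=0$. If $R\notin K$, then $R$ is at distance $1$ from $-R$, and at distance $\frac12$ from every element of $K$.

### 2.3 Background Results

We need one fact about the standard models.

**Proposition 1.** *If $f$ is the Boltzmann-rational or MCE model and $f(R_1)=f(R_2)$, then $R_1-R_2\in K$.*

## 3 Misspecification Robustness

We first state the main characterisation, and then turn to two particular kinds of misspecification.

### 3.1 Necessary and Sufficient Conditions

**Theorem 1.** *Suppose that $f(R_1)=f(R_2)$ implies $d^{\mathcal R}(R_1,R_2)=0$. Then $f$ is $\epsilon$-robust to misspecification with $g$ if and only if $g\neq f$ and $g=f\circ t$ for some $t:\hat{\mathcal R}\to\hat{\mathcal R}$ with $d^{\mathcal R}(R,t(R))\le\epsilon$ for all $R$.*

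It remains to describe these maps $t$ for the STARC distance. For $0\le\epsilon<\frac12$, put
$$\kappa=1-2\epsilon^2,\qquad \rho=\sqrt{1-\kappa^2}=\sin(2\arcsin\epsilon)<1.$$
All of the geometry is contained in a statement about a single pair of rewards.

**Proposition 2.** *Let $0\le\epsilon<\frac12$. Then $d(R,R')\le\epsilon$ if and only if some $X\equiv R'$ satisfies $\|R-X\|\le\rho\|c(R)\|$.*

In other words, a STARC ball consists of the rewards that are equivalent to a point of a Euclidean ball.

Call a map $t:\mathcal R\to\mathcal R$ *elementary* if each $t(R)$ arises from $R$ by one elementary operation. Call it *small* if $\|R-t(R)\|\le\rho\|c(R)\|$ for all $R$.

**Proposition 3.** *Let $0\le\epsilon<\frac12$. A map $t:\mathcal R\to\mathcal R$ satisfies $d(R,t(R))\le\epsilon$ for all $R$ if and only if it is a finite composition in which one factor is small and all others are elementary. Five factors always suffice.*

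Combining these results gives the characterisation for the standard models.

**Corollary 1.** *Let $f$ be the Boltzmann-rational or MCE model on any $\hat{\mathcal R}$, and let $\epsilon\ge0$. Then $f$ is $\epsilon$-robust to misspecification with $g$ under $d$ if and only if $g\ne f$ and $g=f\circ t$ on $\hat{\mathcal R}$, for some $t:\mathcal R\to\mathcal R$ with $t(\hat{\mathcal R})\subseteq\hat{\mathcal R}$ and $d(R,t(R))\le\epsilon$ for all $R$. For $\epsilon<\frac12$, this last condition is equivalent to the factorisation in Proposition 3.*

### 3.2 Perturbation Robustness

From here on we assume $|\mathcal A|\ge2$, as SA do implicitly. With a single action, $d$ is identically zero.

Let $d^\Pi$ be a pseudometric on $\Pi$, and let $\delta\geq 0$. An *admissible $\delta$-perturbation* of $f$ is a model $g\ne f$ with $\mathrm{Im}(g)\subseteq\mathrm{Im}(f)$ and $d^\Pi(f(R),g(R))\le\delta$ for all $R$. The model $f$ is *$\epsilon$-robust to $\delta$-perturbation* if it is $\epsilon$-robust to misspecification with every such $g$. It is *$\epsilon/\delta$-separating* if
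$$d^\Pi(f(R_1),f(R_2))\le\delta\implies d^{\mathcal R}(R_1,R_2)\le\epsilon.$$

**Theorem 2.** *If $f$ is $\epsilon/\delta$-separating, then it is $\epsilon$-robust to $\delta$-perturbation. The converse holds whenever $f$ has an admissible $\delta$-perturbation.*

**Theorem 3.** *Let $d^{\mathcal R}=d$, and suppose that $d^\Pi(\pi_1,\pi_2)\to0$ whenever $\|\pi_1-\pi_2\|\to0$. Suppose that $\hat{\mathcal R}$ contains the sphere $\|R\|=r$ for some $r>0$. Then no continuous model is $\epsilon/\delta$-separating for any $\epsilon<1$ and $\delta>0$.*

The reason is that rewards at STARC distance $1$ from each other can be found arbitrarily near any constant reward.

### 3.3 Misspecified Parameters

A model is *invariant* to an operation if applying that operation to the reward never changes the policy. A transition function is *non-trivial* if the matrices $P_a$ are not all equal.

**Theorem 4.** *Let $\gamma_1\ne\gamma_2$, and let $f_{\gamma_i}:\mathcal R\to\Pi$ be invariant to potential shaping with $\gamma_i$, for $i=1,2$. For any non-trivial $\tau$, any $\gamma_3$ and any $\epsilon<\frac12$, the model $f_{\gamma_1}$ is not $\epsilon$-robust to misspecification with $f_{\gamma_2}$ under $d_{\tau,\gamma_3}$.*

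**Theorem 5.** *Let $\tau_1\ne\tau_2$, and let $f_{\tau_i}:\mathcal R\to\Pi$ be invariant to $S'$-redistribution with $\tau_i$, for $i=1,2$. For any $\tau_3$, any $\gamma$ and any $\epsilon<\frac12$, the model $f_{\tau_1}$ is not $\epsilon$-robust to misspecification with $f_{\tau_2}$ under $d_{\tau_3,\gamma}$.*

In both cases, one of the two models confuses some reward outside $K$ with its negative.

## 4 Discussion

The characterisation rests on two observations. First, the distance $d^{\mathcal R}(R,t(R))$ *equals* the inference error for every factorisation $g=f\circ t$, so Theorem 1 needs no separate converse. Second, identity (1) gives both directions of Proposition 2, and replaces the two constructions and four diagrams in SA's proof of Proposition 3.

The proofs also need less background. We never use the classification of rewards by their policy orderings, and Theorem 4, for which SA rely on a lemma from an earlier paper, follows from one matrix identity.

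One step has no counterpart in SA. Their argument finds a path from $R$ to $t(R)$ for each $R$ separately, whereas Proposition 3 asserts a factorisation into functions. We close this gap with a short counting argument. It can be skipped if the proposition is read one reward at a time.

## A Why Do the Printed Statements Need Correcting?

**The radius in Proposition 3.** SA print $\sin(2\arcsin(\epsilon/2))$, because their proof computes with the distance $2d$. Our Proposition 3, applied with $\epsilon/2$, is exactly their statement for $2d$ and $\epsilon<1$.

For $d$ itself, the printed radius is too small. With one state and three actions, $K$ consists of the constants and $K^\perp$ is a plane. For $0<\epsilon<1$, rotating this plane through $2\arcsin\epsilon$ moves every $R\notin K$ a distance $\epsilon$. A factorisation with the printed radius can move it at most $\epsilon/2$.

**The range in Proposition 3.** No radius works for $\epsilon\ge\frac12$. Small maps fix $K$ pointwise whatever $\rho$ is, and elementary maps send $K$ into $K$. However, the map that sends $0$ to a reward outside $K$, and fixes all other rewards, moves nothing further than $\frac12$. Our range is therefore the largest possible.

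Both corrections carry over to the factorised form of Corollary 1.

**The vacuous case of Theorem 2.** SA state the converse without a hypothesis. A constant model on $\mathcal R$ has no admissible perturbations, and so is vacuously robust. It is not separating under $d$ for any $\epsilon<1$.

## B Proofs

The three subsections below correspond to those of Section 3.

### B.1 Necessary and Sufficient Conditions

**Proof of Theorem 1.** Condition 2 of Definition 1 holds by hypothesis, and condition 4 appears on both sides of the claim. Condition 3 says precisely that $g=f\circ t$ for some $t:\hat{\mathcal R}\to\hat{\mathcal R}$. Fix any such $t$. The equation $f(R')=g(R)$ has the solution $R'=t(R)$, and by hypothesis every solution is at distance $0$ from this one. Hence all solutions satisfy $d^{\mathcal R}(R,R')=d^{\mathcal R}(R,t(R))$, and condition 1 says precisely that this number is always at most $\epsilon$. ∎

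**Proof of Proposition 2.** If $R\in K$, both sides say that $R'\in K$. If $R\notin K$ and $R'\in K$, both sides fail, since $d(R,R')=\frac12$ and $\|R-X\|\ge\|c(R)\|$ for all $X\in K$.

Otherwise, rescale $R$ so that $u=c(R)$ is a unit vector, which affects neither side. Put $v=\sigma(R')$ and $d=d(R,R')$, so that $\langle u,v\rangle=1-2d^2$. The rewards equivalent to $R'$ make up the affine spaces $\lambda v+K$ with $\lambda>0$. The nearest point of $\lambda v+K$ to $R$ is at Euclidean distance $\|u-\lambda v\|$, and

$$
\|u-\lambda v\|^2-\rho^2=\lambda^2-2\lambda(1-2d^2)+\kappa^2=(\lambda-\kappa)^2+4\lambda(d^2-\epsilon^2).
$$

If $d>\epsilon$, this is positive for every $\lambda>0$. If $d\le\epsilon$, it is non-positive at $\lambda=\kappa$. ∎

**Proof of Proposition 3.** Elementary maps move rewards a STARC distance of $0$. Small maps move them at most $\epsilon$, by Proposition 2 with $X=R'$. The triangle inequality gives one direction.

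Conversely, for each $R$, Proposition 2 lets us write $t(R)=\lambda X+N+F$, where $\|R-X\|\le\rho\|c(R)\|$, $\lambda>0$, $N$ is a redistribution term and $F$ is a shaping term. For any constant $m$, consider the path

$$
R\ \to\ R+m\ \to\ X+m\ \to\ \lambda(X+m)\ \to\ \lambda(X+m)+N\ \to\ t(R).
$$

The second step is small, because $c(R+m)=c(R)$. The other four are elementary operations.

To turn the steps into functions, we choose $m=m(R)$ so that paths from different rewards differ at each of the four intermediate stages. Well-order $\mathcal R$ so that each reward has fewer than $|\mathbb R|$ predecessors, and make the choices in that order. Each intermediate reward is injective in $m$, so each predecessor excludes at most four values, and some value remains. Each of the five steps is now a function of its own starting point. Extending these functions by the identity gives the five factors. ∎

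**Proof of Proposition 1.** Let $(Q^i,V^i)$ solve (2) for $R_i$. Since the two policies agree, $W=Q^1_a-Q^2_a$ does not depend on $a$. Both choices of $M$ commute with adding a constant, so $V^1-V^2=W$. Subtracting the equations for $Q^1$ and $Q^2$ gives $(\overline{R_1-R_2})_a=(I-\gamma P_a)W$ for all $a$. Now apply (3) with $\Phi=-W$. ∎

**Proof of Corollary 1.** By Proposition 1, Theorem 1 applies to $f$ and $d$. A map $\hat{\mathcal R}\to\hat{\mathcal R}$ extends to $\mathcal R$ by the identity, which preserves the distance bound. The final claim is Proposition 3. ∎

### B.2 Perturbation Robustness

**Proof of Theorem 2.** This is SA's argument, with the case $f(R_1)=f(R_2)$ treated separately in the converse.

Let $f$ be separating and let $g$ be admissible. If $f(R_1)$ equals $g(R_2)$ or $f(R_2)$, then it is within $\delta$ of $f(R_2)$, so $d^{\mathcal R}(R_1,R_2)\le\epsilon$. This gives conditions 1 and 2, and admissibility gives conditions 3 and 4.

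Conversely, let $f$ be robust and let $d^\Pi(f(R_1),f(R_2))\le\delta$. If $f(R_1)=f(R_2)$, apply condition 2 for any one admissible perturbation. Otherwise, changing the value of $f$ at $R_2$ to $f(R_1)$ gives an admissible perturbation, and we apply condition 1. In both cases $d^{\mathcal R}(R_1,R_2)\le\epsilon$. ∎

Before continuing, note that if $\bar R_b=0$ for one action $b$, then any $\Phi$ in (3) is zero, by invertibility. Hence

$$
\bar R_a\ne0\text{ and }\bar R_b=0\text{ for some actions }a,b\implies R\notin K.\tag{4}
$$

In particular, the indicator of an action lies outside $K$, so $K^\perp\neq\{0\}$.

**Proof of Theorem 3.** We use SA's construction, centred at a fixed constant reward. Take a constant reward $C$ and a reward $U\in K^\perp$, both of norm $r$. For $0<\theta<\pi/2$, the rewards $R_\pm=C\cos\theta\pm U\sin\theta$ have norm $r$, and $d(R_+,R_-)=1$. As $\theta\to0$, both policies $f(R_\pm)$ tend to $f(C)$. Hence $d^\Pi(f(R_+),f(R_-))\le\delta$ for small $\theta$. ∎

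### B.3 Misspecified Parameters

As in SA, it is enough to find $U\notin K$ such that one of the two models takes the same value at $U$ and $-U$. Indeed, suppose that $f$ is $\epsilon$-robust to misspecification with $g$. By condition 3, this common value is $f(R)$ for some $R$. Condition 1 or 2 then puts both $U$ and $-U$ within $\epsilon$ of $R$, so $1=d(U,-U)\le2\epsilon$.

**Proof of Theorem 4.** Write $\gamma=\gamma_3$, and pick $\gamma'\in\{\gamma_1,\gamma_2\}$ with $\gamma'\ne\gamma$. Every shaping term $U$ for $\gamma'$ satisfies $f_{\gamma'}(U)=f_{\gamma'}(-U)$, so suppose that all of them lie in $K$. By (3), for each $\Phi$ there is then a $\Psi$ with $(\gamma'P_a-I)\Phi=(\gamma P_a-I)\Psi$ for all $a$. This says that the matrix

$$
(\gamma P_a-I)^{-1}(\gamma'P_a-I)=\frac{\gamma'}{\gamma}I+\Big(\frac{\gamma'}{\gamma}-1\Big)(\gamma P_a-I)^{-1}
$$

does not depend on $a$. Since $\gamma'\neq\gamma$, neither does $P_a$, which contradicts the non-triviality of $\tau$. ∎

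**Proof of Theorem 5.** We write down explicitly a reward of the kind SA obtain by a dimension argument. Write $\tau=\tau_3$, and pick $\tau'\in\{\tau_1,\tau_2\}$ and $s,a,x$ with $\tau'(x\mid s,a)\ne\tau(x\mid s,a)$. Set
$$U(s,a,s')=\mathbf 1[s'=x]-\tau'(x\mid s,a),$$
and let $U$ vanish at all other state-action pairs. Then $U$ is a redistribution term for $\tau'$, so $f_{\tau'}(U)=f_{\tau'}(-U)$. Under $\tau$ we have $\bar U_a\ne0$ and $\bar U_b=0$ for $b\ne a$, so $U\notin K$ by (4). ∎
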